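# Subgradients and Local Extrema of Generic Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loewen and Wang proved that most bounded continuous functions on a separable Banach space have the whole dual as approximate subdifferential. We show that on any Banach space, outside a σ-porous set of such functions, every continuous linear functional is an actual subgradient on a dense set, with any prescribed positive remainder. The remainder cannot be removed: on a separable infinite dimensional space, a generic bounded continuous function has arbitrarily small linear perturbations with no local minimizer and no local maximizer. On the same spaces, its Dini subdifferential is the whole dual on a dense set.

## 1 Introduction

Variational principles can be used to show that a typical continuous function is very irregular. Write $C(A)$ for the bounded continuous real functions on $A$, with the supremum norm. Call $x$ a *dimple point* of $g$ if $g(x)$ is less than the infimum of $g$ over some sphere centred at $x$. Loewen and Wang [11, Section 7] proved the following.

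**Theorem 1.1** *Let $A$ be an open subset of a separable Banach space $X$. For all $g\in C(A)$ outside a σ-porous set, the dimple points of $g$ are dense in $A$, and the approximate subdifferential satisfies $\partial_a g(x)=X^*$ for every $x\in A$.*

Related maximality theorems for typical Lipschitz functions appear in [2], [3], [6]. However, $\partial_a g(x)$ is a set of weak\* limits. Theorem 1.1 does not say that a given $x^*$ is a subgradient of $g$ anywhere, still less that the *tilt* $g-x^*$ has a local minimizer. In finite dimensions, compactness supplies both conclusions. In infinite dimensions, the method of Deville and Revalski [5] supplies them for countably many functionals fixed in advance. Other simultaneous principles treat convergent sequences of functions [13] or parametrized convex functions [8]. We know of no earlier result that decides either conclusion for a generic function and all its tilts at once.

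In this paper we decide both. Consider the inequality

$$g(x)\ge g(v)+\langle x^*,x-v\rangle-\omega(\|x-v\|)\quad\text{for all $x$ near $v$}.\tag{1.1}$$

In any Banach space, all $g$ outside a σ-porous set satisfy (1.1) at a dense set of points $v$, for every $x^*$ and every nondecreasing $\omega$ that is positive off $0$ (Theorem 2.4). Our main result, Theorem 4.1, is the matching obstruction to $\omega=0$. If $X$ is separable and infinite dimensional, then a generic $g$ has a tilt with no local extremum at all. For such spaces we also prove that a generic $g$ has $\partial^-g(v)=X^*$ on a dense set, which is false in finite dimensions (Section 5). Finally, Section 6 shows that Theorem 4.1 needs separability and that its exceptional set is not σ-porous.

**Notation** We fix a real Banach space $X\neq\{0\}$ and a nonempty open set $A\subset X$. In any normed space, $\mathbb B_r(x)$ and $\mathbb B_r[x]$ are the open and closed balls. A set is *$d$-separated* if its distinct points are at distance at least $d$. As in [11], a set $Z$ is *porous* if, for some $\lambda\in(0,1]$, every open ball of radius $r$ contains an open ball of radius $\lambda r$ missing $Z$. Countable unions of porous sets are *σ-porous*. A property is *generic* if it holds on a residual set. We write lsc for lower semicontinuous.

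**Subgradients** The Dini subdifferential $\partial^-F(v)$ consists of the $x^*$ with $\langle x^*,h\rangle\le F^-(v;h)$ for all $h\in X$, where
$$F^-(v;h)=\liminf_{t\downarrow0,\ h'\to h}\frac{F(v+th')-F(v)}{t}.$$
If (1.1) holds with $\omega(t)=ct^2$, then $x^*$ is a *proximal* subgradient of $g$ at $v$, and hence a Fréchet and a Dini subgradient. We need only one property of $\partial_a$, immediate from its definition [11, Section 1]: if $F$ is continuous and $x^*\in\partial^-F(v)$ for points $v$ arbitrarily near $x$, then $x^*\in\partial_aF(x)$.

**Category** We use two classical facts about an arbitrary metric space [10, Section 8].

(B) *The Banach category theorem.* The points of a set $E$ that have a neighbourhood meeting $E$ in a meagre set form a meagre set. Consequently, if $E$ is a nonmeagre subset of an open set $O'$, there is a nonempty open $O\subset O'$ all of whose nonempty open subsets meet $E$ in nonmeagre sets.

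(BM) *The Banach-Mazur theorem.* Let two players alternately choose nonempty open sets, each contained in the preceding one. If the second player can force their intersection to lie in $P$, then $P$ is residual.

## 2 Subgradients with an Arbitrary Remainder

**Definition 2.1** A *gauge* is a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Let $G\colon A\to(-\infty,+\infty]$. A point $v$ is a *local $\omega$-minimizer* of $G$ if $G(x)\ge G(v)-\omega(\|x-v\|)$ for all $x$ near $v$. A set $C\subset A$, closed in $X$, is a *trap* for $G$ with constant $\delta>0$ if $\inf_CG$ is finite and
$$x\in C,\quad G(x)<\inf_CG+\delta\quad\Longrightarrow\quad\mathbb B_\delta(x)\subset C.$$

As in [5] and [11], we obtain porosity by subtracting bumps. A property holds outside a porous subset of $C(A)$ provided that, for each $g_0\in C(A)$ and $\theta>0$, there is a continuous $b\colon A\to[0,1]$ such that the property holds throughout

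$$\mathbb B_{\theta/4}(g_0-3\theta b).\tag{2.1}$$

Indeed, this ball lies in $\mathbb B_{4\theta}(g_0)$. Our first lemma confines the almost minimizers of all bounded tilts to one uniformly separated family of balls.

**Lemma 2.2** *Let $f\colon A\to(-\infty,+\infty]$ and $n\in\mathbb N$. For all $g\in C(A)$ outside a porous set, $F=f+g$ has the following property.*

$(P_n)$ *There are $d\in(0,1/n)$, $\gamma>0$ and a $d$-separated set $D\subset A$ such that, whenever $F(x)<\infty$ and $\operatorname{dist}(x,D)\ge d/4$, some $z\in A\cap\mathbb B_{1/n}(x)$ satisfies*
$$F(z)+n\|z-x\|<F(x)-\gamma.$$

**Proof** Given $g_0$ and $\theta$, put $F_0=f+g_0$ and fix $0<d<\min\{1/n,\theta/(2n)\}$. Let $M$ be the set of $x$ with $F_0(x)<\infty$ and
$$F_0(x)<F_0(z)+n\|z-x\|+\theta\qquad\forall z\in A\cap\mathbb B_{1/n}(x).$$
Take a maximal $d$-separated subset $D$ of $M$, and set
$$b=\max\{0,\,1-4\operatorname{dist}(\cdot,D)/d\},\qquad F_1=F_0-3\theta b.$$
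(If $D=\varnothing$, then $b=0$.)

Suppose $F_0(x)<\infty$ and $\operatorname{dist}(x,D)\ge d/4$, so that $F_1(x)=F_0(x)$. We claim that some $z\in A\cap\mathbb B_{1/n}(x)$ satisfies $F_1(z)+n\|z-x\|\le F_1(x)-\theta$. For $x\notin M$, this follows from $F_1\le F_0$. For $x\in M$, choose $z\in D$ with $\|z-x\|<d$. Since $z\in M$ and $b(z)=1$,
$$F_1(z)+n\|z-x\|<F_0(x)+2nd+\theta-3\theta<F_1(x)-\theta .$$
Thus $(P_n)$ holds with $\gamma=\theta/2$ for every $g$ in the ball (2.1). ■

**Lemma 2.3** *Let $F\colon A\to(-\infty,+\infty]$ be lsc and satisfy $(P_n)$ for every $n$. Let $C$ be a trap for $G=F-\phi$, where $\phi\colon A\to\mathbb R$ is Lipschitz on $C$. Then for each gauge $\omega$ and each $t_0>\inf_CG$, there is $v\in C$ with $G(v)\le t_0$ and*
$$G(x)\ge G(v)-\omega(\|x-v\|)\qquad\forall x\in C.$$

**Proof** Starting from $C_0=C$, we construct decreasing traps $C_k$ and decreasing numbers $t_k>m_k:=\inf_{C_k}G$.

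Let $C_k$ have constant $\delta$. Take $n$ larger than $k$, $1/\delta$ and the Lipschitz constant of $\phi$ on $C$. Let $d_k,\gamma,D$ come from $(P_n)$, and put $\eta_k=\min\{\delta,\gamma\}$. Then

$$x\in C_k,\quad G(x)<m_k+\eta_k\quad\Longrightarrow\quad\operatorname{dist}(x,D)<d_k/4.\tag{2.2}$$

Otherwise $(P_n)$ would give $z\in\mathbb B_{1/n}(x)\subset C_k$ with $G(z)<G(x)-\gamma<m_k$.

Choose $t_{k+1}$ such that
$$m_k<t_{k+1}<\min\{t_k,\ m_k+\eta_k/2,\ m_k+\omega(d_k/4)\}.$$
Pick $x_k\in C_k$ with $G(x_k)<t_{k+1}$, and then $z_k\in D$ with $\|x_k-z_k\|<d_k/4$. Put $C_{k+1}=C_k\cap\mathbb B_{d_k/2}[z_k]$, so that $m_{k+1}<t_{k+1}$. No point of $D$ other than $z_k$ is within $d_k/4$ of $C_{k+1}$. Since $d_k<\delta$, (2.2) gives

$$x\in C_{k+1},\quad G(x)<m_k+\eta_k\quad\Longrightarrow\quad\mathbb B_{d_k/4}(x)\subset C_{k+1}.\tag{2.3}$$

So $C_{k+1}$ is a trap with constant $\min\{d_k/4,\eta_k/2\}$.

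As $d_k\to0$, the sets $C_k$ shrink to a point $v=\lim x_k$. Lower semicontinuity gives $G(v)\le t_k$ for all $k$. Any other $x\in C$ lies in some $C_k\setminus C_{k+1}$. Applying (2.3) to $v$ shows that $\|x-v\|\ge d_k/4$. Hence
$$G(x)\ge m_k>t_{k+1}-\omega(d_k/4)\ge G(v)-\omega(\|x-v\|).\qquad■$$

**Theorem 2.4** *Let $X$ be any Banach space and let $f\colon A\to\mathbb R$ be continuous. All $g\in C(A)$ outside a σ-porous set have this property: for every locally Lipschitz $\phi\colon A\to\mathbb R$ and every gauge $\omega$, the local $\omega$-minimizers of $f+g-\phi$ are dense in $A$. If $\dim X<\infty$, the local minimizers are dense as well.*

**Proof** Consider a second property of $F=f+g$.

$(Q_n)$ For every $x\in A$ there is a ball $\mathbb B_s[z]\subset A\cap\mathbb B_{1/n}(x)$ with
$$F(z)+ns<\inf\{F(u):s/2\le\|u-z\|\le s\}.$$

This also holds outside a porous set. Given $g_0$ and $\theta$, take a maximal $1/(2n)$-separated set $D\subset A$. For $z\in D$, choose $0<s_z<\min\{1/(8n),\theta/n\}$ so that $\mathbb B_{s_z}[z]\subset A$ and $f+g_0$ oscillates by less than $\theta$ on this ball. With
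$$b=\sum_{z\in D}\max\{0,\,1-2\|\cdot-z\|/s_z\},$$
every $g$ in (2.1) satisfies $(Q_n)$.

So, outside a σ-porous set, $F$ has all the properties $(P_n)$ and $(Q_n)$. Fix $\phi$, $\omega$ and $x\in A$. For all large $n$, on $\mathbb B_{1/n}(x)\subset A$ the function $\phi$ is $n$-Lipschitz and $G=F-\phi$ is bounded. The ball $C$ given by $(Q_n)$ is then a trap for $G$, because the infimum of $G$ over the annulus exceeds $G(z)$.

Apply Lemma 2.3 with $t_0$ close to $\inf_CG$. The resulting point is interior to $C$, so it is a local $\omega$-minimizer within $1/n$ of $x$. If $\dim X<\infty$, then $G$ attains its minimum over $C$, necessarily at an interior point. ■

Taking $f=0$, $\phi=x^*$ and $\omega(t)=t^2$ removes both the weak\* limits and the separability from the maximality assertion of Theorem 1.1.

**Corollary 2.5** *In any Banach space, for all $g\in C(A)$ outside a σ-porous set, every $x^*\in X^*$ is a proximal subgradient of $g$ at a dense set of points. In particular, $\partial_ag(x)=X^*$ for all $x\in A$.*

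**A Global Form** Let $A=X$, and let $f$ be lsc and somewhere finite. The whole space is a trap for any function with finite infimum. Lemmas 2.2 and 2.3 therefore give the following, for all $g$ outside a σ-porous set. If $\phi$ is Lipschitz, $G=f+g-\phi$ is bounded below, and $\omega$ is a gauge, then some $v$ minimizes $G+\omega(\|\cdot-v\|)$ over $X$. For these functions, the cone in Ekeland's inequality can be replaced by an arbitrarily flat gauge.

## 3 Countable Systems of Inequalities

To rule out $\omega=0$, we need to push the infimum of a sequence into its tail by a small linear perturbation. The next lemma is a form of the known theorem that infinite dimensional polyhedral spaces contain $c_0$; see Fonf [7] and Pechanec, Whitfield and Zizler [12]. We include the standard compactness argument (compare [4, Chapter V]).

We use two theorems of Bessaga and Pełczyński [1]. In a Banach space with no isomorphic copy of $c_0$, a series converges unconditionally if its signed partial sums are uniformly bounded. A dual space containing a copy of $c_0$ contains a copy of $\ell_\infty$.

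**Lemma 3.1** *Let $W$ be an infinite dimensional Banach space with no copy of $c_0$. Let $\ell_k\in W^*$ with $\|\ell_k\|\le1$, and let $a_k\in\mathbb R$. If*
$$K=\{w\in W:\ell_k(w)\le a_k\ \ \forall k\in\mathbb N\}$$
*is nonempty and bounded, then some $w\in K$ satisfies $\limsup_k(\ell_k(w)-a_k)=0$.*

**Proof** Suppose the upper limit is negative at every point of $K$. If $Q\subset K$ is compact, a finite covering argument gives $\delta>0$ and $N$ such that $\ell_k\le a_k-\delta$ on $Q$ for all $k>N$. A vector $h$ of norm $\delta$ annihilated by $\ell_1,\dots,\ell_N$ then satisfies

$$h\ne0,\qquad Q\pm h\subset K.\tag{3.1}$$

Let $Q_0\subset K$ be a singleton. Given a finite set $Q_n\subset K$, put
$$s_n=\sup\{\|h\|:Q_n\pm h\subset K\}\in(0,\infty).$$
Choose $h_n$ with $Q_n\pm h_n\subset K$ and $\|h_n\|>s_n/2$, and set $Q_{n+1}=Q_n+\{-h_n,0,h_n\}$.

Since $K$ is bounded, $\sum h_n$ converges unconditionally. Hence $s_n\to0$, and the closure $Q$ of $\bigcup Q_n$ is a compact subset of $K$. But (3.1) for this $Q$ gives $s_n\ge\|h\|>0$ for all $n$, a contradiction. ■

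We shall solve countably many such systems, each without disturbing its predecessors. All the solutions must lie in a norm-separable set.

**Lemma 3.2** *Let $X$ be separable and infinite dimensional. There are a norm-separable closed subspace $Y\subset X^*$ and unit vectors $\xi_{j,k}\in X$ $(j,k\in\mathbb N)$ with these properties.*

(i) *$\|\xi_{j,k}-\xi_{j,l}\|\ge1/2$ whenever $k\ne l$.*

(ii) *For each $j$ and each bounded real sequence $(a_k)$, there is $u\in Y$ with $\|u\|\le8\sup_k|a_k|$ that annihilates all $\xi_{i,k}$ with $i<j$ and satisfies*
$$a_k-\langle u,\xi_{j,k}\rangle\ \ge\ \liminf_{l}\big(a_l-\langle u,\xi_{j,l}\rangle\big)\qquad\forall k.$$

**Proof** Using a basic sequence, choose closed subspaces $\{0\}=X_0\subset X_1\subset\cdots$ of $X$ with every $X_j/X_{j-1}$ infinite dimensional. Let $(\xi_{j,k})_k$ enumerate a maximal $1/2$-separated subset of the unit sphere of $X_j$. Then

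$$\sup_k\langle w,\xi_{j,k}\rangle\ge\|w\|/2\qquad\forall w\in X_j^*.\tag{3.2}$$

The annihilator of $X_{j-1}$ in $X_j^*$ is an infinite dimensional dual space. Either it has no copy of $c_0$, or it contains $\ell_\infty$ and hence $\ell_2$. In both cases it has a separable, closed, infinite dimensional subspace $W_j$ with no copy of $c_0$.

Choose a countable dense subset of each $W_j$, containing $0$, and extend its members to $X$ with the same norm. Let $Y$ be the closed span of all these extensions. Every $w\in W_j$ is the sum of a series from the dense subset whose norms add up to at most $2\|w\|$. So $w$ has an extension in $Y$ of norm at most $2\|w\|$.

Now let $\alpha=\sup_k|a_k|$ and
$$K=\{w\in W_j:\langle w,\xi_{j,k}\rangle\le a_k+\alpha\ \ \forall k\}.$$
This set contains $0$, and its members have norm at most $4\alpha$ by (3.2). Lemma 3.1 gives $w\in K$ for which the numbers $a_k-\langle w,\xi_{j,k}\rangle\ge-\alpha$ have lower limit $-\alpha$. Its extension $u\in Y$ proves (ii). ■

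## 4 Tilts Without Local Extrema

For a continuous function $F\colon A\to\mathbb R$, write
$$N(F)=\{x^*\in X^*:F-x^*\text{ has no local minimizer and no local maximizer in }A\}.$$
A functional fixed in advance belongs to $N(f+g)$ only for a σ-porous set of $g$, by the argument of [5] recalled in Proposition 6.2. So the functional in our main theorem must be constructed together with $g$.

**Theorem 4.1** *Let $X$ be separable and infinite dimensional, let $f\colon A\to\mathbb R$ be continuous, and let $V\subset X^*$ be nonempty and norm-open. Then*
$$\{g\in C(A):N(f+g)\cap V\neq\varnothing\}$$
*is residual in $C(A)$.*

**Proof** Take $Y$ and $\xi_{j,k}$ from Lemma 3.2. Adding one vector to $Y$, we may assume that $Y$ meets $V$. Fix a nonempty, bounded, relatively open $V_0\subset Y\cap V$ and a number $R>\sup_{y\in V_0}\|y\|$.

Consider the balls $\mathbb B_s(q)\subset A$ on which $f$ is bounded, where $s\in(0,1)$ is rational and $q$ belongs to a fixed countable dense subset of $A$. Let $(B_j,\sigma_j)_{j\ge1}$ list all pairs consisting of such a ball $B_j=\mathbb B_{s_j}(q_j)$ and a sign $\sigma_j=\pm1$. Put $\widehat B_j=\mathbb B_{20s_j}(q_j)$.

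A *cluster of order $j$* is a set $T_j=\bigcup_kU_{j,k}\subset B_j$ whose *cells* have the form
$$U_{j,k}=\mathbb B_{\tau_j/k}[p_{j,k}],\qquad p_{j,k}=z_j+r_j\xi_{j,k},\qquad0<\tau_j\le r_j/8 .$$
Distinct cells are at distance at least $r_j/4$, so any union of them is closed. Also $\operatorname{diam}T_j\le9r_j/4$. If $B_j$ meets two cells of $T_i$, then $r_i<8s_j$, and so $\operatorname{diam}T_i<18s_j$. Thus

$$T_i\not\subset\widehat B_j\quad\Longrightarrow\quad B_j\text{ meets at most one cell of }T_i.\tag{4.1}$$

Given a cluster $T_j$, define for $(g,y)\in C(A)\times Y$
$$e_{j,k}(g,y)=\inf_{U_{j,k}}\sigma_j(f+g)-\sigma_j\langle y,p_{j,k}\rangle,\qquad\lambda_j(g,y)=\liminf_ke_{j,k}(g,y),$$
$$\Delta_{j,k}(g,y)=e_{j,k}(g,y)-\lambda_j(g,y)-R\tau_j/k .$$
These numbers are finite. Since $\operatorname{diam}B_j<2$,

$$|\Delta_{j,k}(g,y)-\Delta_{j,k}(g',y')|\le2\|g-g'\|+2\|y-y'\|.\tag{4.2}$$

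Moreover,

$$\Delta_{j,k}(g,y+u)=\Delta_{j,k}(g,y)\quad\text{if $u$ annihilates every $\xi_{j,l}$,}\tag{4.3}$$

because such a $u$ changes all the $e_{j,l}$ by the same constant.

**Claim 1** If $\|y\|<R$ and $\Delta_{j,k}(g,y)\ge0$ for all $k$, then $G=\sigma_j(f+g-y)$ does not attain its infimum on $T_j$.

Indeed, $|\inf_{U_{j,k}}G-e_{j,k}(g,y)|\le\|y\|\tau_j/k$. Hence $G>\lambda_j(g,y)$ on every cell, while $\inf_{T_j}G\le\lambda_j(g,y)$.

We now describe a strategy for the second player in (BM). At move $j$ this player chooses an open set $O_j\subset C(A)$, and records a nonempty relatively open set $V_j\subset Y$ and a cluster $T_j$ of order $j$. Put
$$\Gamma_j=\{(g,y)\in C(A)\times Y:\Delta_{i,k}(g,y)>0\ \ \forall i\le j,\ \forall k\}.$$
Let $H_j$ be obtained from $B_j$ by deleting every cell $U_{i,k}$ such that
$$i<j,\qquad\sigma_i=\sigma_j,\qquad T_i\subset\widehat B_j,\qquad q_j\notin U_{i,k}.$$
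Then $H_j$ is open and contains $q_j$. By (4.1), it meets at most one cell of each earlier cluster with sign $\sigma_j$. We arrange the following.

(a) The sets $O_j$ and $V_j$ have diameter at most $1/j$, and $\overline{V_j}\subset V_{j-1}$.

(b) The set $\{g:(g,y)\in\Gamma_j\text{ for some }y\in V_j\}$ meets every nonempty open subset of $O_j$ in a nonmeagre set.

(c) For all $g\in O_j$, $y\in V_j$ and $x\in H_j\setminus T_j$,
$$\sigma_j(f+g-y)(p_{j,1})<\sigma_j(f+g-y)(x).$$

With $O_0=C(A)$ and $\Gamma_0=C(A)\times Y$, condition (b) holds for $j=0$. Suppose $j-1$ moves have been made and the first player chooses $O\subset O_{j-1}$.

**Claim 2** There is $(g_0,y_0)\in\Gamma_{j-1}\cap(O\times V_{j-1})$ such that, for every $\tau>0$, the set
$$E_\tau=\{g\in\mathbb B_\tau(g_0):(g,y)\in\Gamma_{j-1}\text{ for some }y\in\mathbb B_\tau(y_0)\}$$
is nonmeagre.

For each $W$ in a countable base of $Y$, let $S_W$ be the projection of $\Gamma_{j-1}\cap(C(A)\times W)$ to $C(A)$. By (B), the points of $S_W$ near which $S_W$ is meagre form a meagre set $M_W$. By (b), we can choose $(g_0,y_0)\in\Gamma_{j-1}\cap(O\times V_{j-1})$ with $g_0\notin\bigcup_WM_W$. If $y_0\in W\subset\mathbb B_\tau(y_0)$, then $S_W\cap\mathbb B_\tau(g_0)$ is a nonmeagre subset of $E_\tau$. This proves the claim.

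Write $\sigma=\sigma_j$, $G_0=\sigma(f+g_0-y_0)$ and $m=\inf_{H_j}G_0$. We make four choices, in this order.

1. Choose $\theta>0$ so that $\mathbb B_{3\theta}(g_0)\subset O$, and so that $\Delta_{i,k}(g_0,y_0)>3\theta$ for the finitely many earlier cells $U_{i,k}$ that meet $H_j$ and have $\sigma_i=\sigma$.
2. Choose $z=z_j$ and $r=r_j\in(0,1)$ so that $\mathbb B_{2r}[z]$ lies in $H_j$ and meets only finitely many earlier cells, and so that $G_0<m+\theta$ on this ball.
3. Choose $0<\delta<\min\{\theta/4,1/(2j)\}$ with $Y\cap\mathbb B_\delta[y_0]\subset V_{j-1}$. Put $V_j=Y\cap\mathbb B_\delta(y_0)$.
4. Choose $\tau=\tau_j\in(0,r/8]$ with $\tau+8(3R+2)\tau/r<\delta$.

This defines $T_j\subset\mathbb B_{2r}[z]$. Set

$$b(x)=-\big(G_0(x)-m+\theta\big)\sum_k\max\{0,\,1-k\|x-p_{j,k}\|/\tau\}.\tag{4.4}$$

The function $b$ is continuous, vanishes off $T_j$, and satisfies $-2\theta\le b\le0$. Put $g_1=g_0+\sigma b$. Then $\mathbb B_\delta(g_1)\subset O$, and the function $G_1=\sigma(f+g_1-y_0)=G_0+b$ satisfies

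$$\min_{U_{j,k}}G_1=G_1(p_{j,k})=m-\theta\quad\forall k,\qquad G_1\ge m\ \text{ on }H_j\setminus T_j.\tag{4.5}$$

Since $4\delta<\theta$ and $\operatorname{diam}B_j<2$, the inequality in (c) holds for all $g\in\mathbb B_\delta(g_1)$ and $y\in V_j$.

**Claim 3** For every $g\in E_\tau$ there is $y'\in V_j$ with $(g+\sigma b,y')\in\Gamma_j$.

Choose $y$ with $\|y-y_0\|<\tau$ and $(g,y)\in\Gamma_{j-1}$, and write $\tilde g=g+\sigma b$. We first check that $(\tilde g,y)\in\Gamma_{j-1}$. For $i<j$, replacing $g$ by $\tilde g$ changes only finitely many $e_{i,k}$, so it leaves $\lambda_i$ unchanged. If $\sigma_i=-\sigma$, no $e_{i,k}$ decreases, because $b\le0$. If $\sigma_i=\sigma$, only cells meeting $H_j$ are affected. For these, (4.2) and the choice of $\theta$ give
$$\Delta_{i,k}(\tilde g,y)\ge\Delta_{i,k}(g,y)-2\theta>3\theta-4\tau-2\theta>0 .$$

Next we treat the new cluster. By (4.5), $|e_{j,k}(g_1,y_0)-(m-\theta)|\le R\tau$. Since $\|\tilde g-g_1\|<\tau$, the constant $c=m-\theta-\sigma\langle y-y_0,z\rangle$ satisfies
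$$|e_{j,k}(\tilde g,y)-c|\le R\tau+\tau+r\tau\le(R+2)\tau\qquad\forall k.$$
Apply Lemma 3.2(ii) to
$$a_k=\frac1r\Big(e_{j,k}(\tilde g,y)-c-\frac{2R\tau}{k}\Big),\qquad|a_k|\le\frac{(3R+2)\tau}{r}.$$
With the resulting $u$, put $y'=y+\sigma u$. The choice of $\tau$ gives $y'\in V_j$, and (4.3) gives $(\tilde g,y')\in\Gamma_{j-1}$. Finally,
$$e_{j,k}(\tilde g,y')=r\big(a_k-\langle u,\xi_{j,k}\rangle\big)+\frac{2R\tau}{k}+c-\langle u,z\rangle .$$
Hence $\Delta_{j,k}(\tilde g,y')\ge R\tau/k>0$ for every $k$, which proves the claim.

The set $E_\tau+\sigma b$ is a nonmeagre subset of $\mathbb B_\delta(g_1)$. By (B) and Claim 3, some nonempty open $O_j\subset\mathbb B_\delta(g_1)$ satisfies (b). Conditions (a) and (c) also hold, so the move is complete.

**Claim 4** If $g\in\bigcap_jO_j$, then $N(f+g)$ meets $V$.

By (a), the sets $V_j$ have a common point $y\in V_0$. By (a) and (b), the pair $(g,y)$ is a limit of points chosen from $\Gamma_j\cap(O_j\times V_j)$. So (4.2) gives $\Delta_{i,k}(g,y)\ge0$ for all $i$ and $k$.

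Suppose $v$ is a local minimizer of $G=\sigma(f+g-y)$, where $\sigma=\pm1$. Choose $j$ such that $\sigma_j=\sigma$, $v\in B_j$, and $v$ minimizes $G$ over $A\cap\widehat B_j$. By Claim 1, $v$ belongs to no cluster $T_i\subset\widehat B_j$ with $\sigma_i=\sigma$. Thus $v$ lies neither in a deleted cell nor in $T_j$. That is, $v\in H_j\setminus T_j$. Now (c) gives $G(p_{j,1})<G(v)$, a contradiction. Hence $y\in N(f+g)$.

The theorem follows from Claim 4 and (BM). ■

**Corollary 4.2** *Let $X$ be separable and infinite dimensional, and let $f\colon A\to\mathbb R$ be continuous. For generic $g\in C(A)$, the set $N(f+g)$ is weak\* dense and contains functionals of arbitrarily small norm. If $X^*$ is separable, it is generically norm dense.*

**Proof** Take a countable weak\* dense set containing $0$, norm dense if $X^*$ is separable. Apply Theorem 4.1 to the balls of radius $1/n$ centred at its points. ■

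For example, let $A=X=\ell_2$ and $F=\|\cdot\|^2+g$, with $g$ generic. Residually many tilts of $F$ attain a strong minimum [11, Prop. 5.1(iii)], and every tilt has $0$ as a proximal subgradient on a dense set. Yet a dense set of tilts have no local minimizer.

Theorems 2.4 and 4.1 together characterize finite dimensionality.

**Corollary 4.3** *For a separable Banach space $X$, these statements are equivalent.*

(i) *$X$ is finite dimensional.*

(ii) *For all $g\in C(A)$ outside a σ-porous set, every tilt of $g$ has a dense set of local minimizers.*

(iii) *For a nonmeagre set of $g\in C(A)$, every tilt of $g$ has a local extremum.*

## 5 Maximality of Dini Subdifferentials

In Corollary 2.5 the point of subdifferentiability depends on $x^*$. For particular functions, such as van der Waerden's [9], a dense set of points serves for all $x^*$ at once.

In finite dimensions this is exceptional: generically, $\partial^-g(x)$ never has two elements. The argument is routine. Fix a compact $K$ and an integer $n$ with $K+\mathbb B_{1/n}[0]\subset A$. Consider the functions $g$ for which some $x\in K$ and some unit vector $h$ satisfy
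$$g(x+th)+g(x-th)-2g(x)\ge t/n\qquad\forall t\in[0,1/n].$$
They form a closed set containing no smooth function, so this set is nowhere dense. Countably many such sets cover every $g$ having two Dini subgradients at one point.

In separable infinite dimensional spaces the situation is reversed.

**Theorem 5.1** *Let $X$ be separable and infinite dimensional, and let $f\colon A\to\mathbb R$ be continuous. For generic $g\in C(A)$, the set $\{v:\partial^-(f+g)(v)=X^*\}$ is dense in $A$.*

**Proof** By separability, it suffices to find such a point, for generic $g$, in a given open ball $B\subset A$ on which $f$ is bounded. Take increasing finite dimensional subspaces $L_j$ with dense union. By Riesz's lemma, there are unit vectors $\zeta_{j,k}$ with
$$\operatorname{dist}(\zeta_{j,k}-\zeta_{j,l},L_j)\ge1/2\qquad(k\ne l).$$

We again use (BM). Start with any open balls $U_{0,k}\subset B$ whose radii tend to $0$. At move $j$, the first player's set contains a ball $\mathbb B_{3\theta_j}(g_j)$. Let $C_j$ be one of the balls $U_{j-1,k}$, chosen with $\operatorname{diam}C_j\le\theta_j/j$. Put
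$$m_j=\inf_{C_j}(f+g_j),\qquad c_j=m_j-\theta_j .$$
Choose $\mathbb B_{2r_j}[z_j]\subset C_j$ on which $f+g_j<m_j+\theta_j$, and define
$$U_{j,k}=\mathbb B_{r_j/(8k)}(z_j+r_j\zeta_{j,k}).$$

As in (4.4), there is a continuous $b_j$ with $-2\theta_j\le b_j\le0$, vanishing off these balls, such that $f+g_j+b_j$ has minimum $c_j$ on each of them, attained at the centre. The second player chooses
$$O_j=\mathbb B_{\eta_j}(g_j+b_j),\qquad\eta_j=\min\{\theta_j/6,\,r_j\}.$$

Let $g\in\bigcap O_j$ and $F=f+g$. The inclusion $\mathbb B_{3\theta_{j+1}}(g_{j+1})\subset O_j$ gives $\theta_{j+1}\le\eta_j/3$. Evaluating at the centre of $C_{j+1}$, it also gives $c_{j+1}<c_j+\eta_j$. Since $\overline{C_{j+1}}\subset C_j$, the balls $C_j$ shrink to a point $v\in B$. Their centres converge to $v$, and $\eta_{j+1}\le\eta_j/2$. Therefore
$$F(v)=\lim_ic_i\le c_j+2\eta_j\qquad\forall j.$$

Let $x\in C_j\setminus C_{j+1}$. If $x$ lies in none of the balls $U_{j,l}$, then

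$$F(x)-F(v)\ge\theta_j-3\eta_j\ge\tfrac j2\|x-v\|.\tag{5.1}$$

Otherwise $x$ and $v$ lie in different balls $U_{j,l}$. Then $\operatorname{dist}(x-v,L_j)\ge r_j/4$ and $\|x-v\|\le3r_j$, so

$$F(x)-F(v)\ge-3\eta_j\ge-12\|x-v\|,\qquad\operatorname{dist}(x-v,L_j)\ge\tfrac1{12}\|x-v\|.\tag{5.2}$$

Together these estimates give $F^-(v;0)=0$.

Now let $t_n\downarrow0$ and $h_n\to h\ne0$. For large $n$ we have $v+t_nh_n\in C_{j_n}\setminus C_{j_n+1}$, where $j_n\to\infty$. Since $\operatorname{dist}(h_n,L_{j_n})\to0$, alternative (5.2) eventually fails, and (5.1) applies. Hence $F^-(v;h)=+\infty$ for all $h\ne0$, and $\partial^-F(v)=X^*$. ■

Unlike the approximate subdifferential, the Dini subdifferential cannot be maximal everywhere. A point where it equals $X^*$ is a strict local minimizer along every line through it, so each line contains only countably many such points.

## 6 The Role of Porosity and Separability

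The exceptional sets in Theorems 1.1 and 2.4 are σ-porous. The one in Theorem 4.1 is not.

**Proposition 6.1** *Let $X$ be any Banach space, let $f\colon A\to\mathbb R$ be continuous, and let $Z\subset C(A)$ be σ-porous. There are $g\in C(A)\setminus Z$ and $v\in A$ such that $v$ is a local minimizer of every tilt of $f+g$.*

**Proof** Write $Z=\bigcup Z_n$, where $Z_n$ is porous with constant $\lambda_n$. Put $\rho_1=1$ and $\rho_{n+1}=\lambda_n\rho_n/32$. Start with $g_1=0$ and an open ball $C_1\subset A$ of diameter at most $1$ on which $f$ is bounded.

Given $g_n$ and $C_n$, let $m_n=\inf_{C_n}(f+g_n)$, and pick $z_n\in C_n$ with $(f+g_n)(z_n)<m_n+\rho_n/8$. Let $C_{n+1}$ be an open ball centred at $z_n$, with closure in $C_n$ and diameter at most $\rho_{n+1}/(n+1)$. Take a continuous $b_n\colon A\to[0,1]$ that equals $1$ at $z_n$ and vanishes off $C_{n+1}$. By porosity, there is $g_{n+1}$ with
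$$\mathbb B_{\rho_{n+1}}[g_{n+1}]\subset\mathbb B_{\rho_n/16}(g_n-\rho_nb_n/2)\setminus Z_n .$$

The closed balls $\mathbb B_{\rho_n}[g_n]$ decrease to some $g\notin Z$, and the $C_n$ decrease to a point $v$. For $F=f+g$ and $x\in C_n\setminus C_{n+1}$,
$$F(x)>m_n-\rho_n/16>F(z_n)+\rho_n/4 .$$
So $\inf_{C_n}F$ is independent of $n$, and by continuity it equals $F(v)$. Consequently $F(x)-F(v)\ge\rho_n/4\ge n\|x-v\|/4$ on $C_n\setminus C_{n+1}$. Thus $v$ minimizes $F-x^*$ over $C_n$ whenever $n\ge4\|x^*\|$. ■

In a sufficiently large space there is room to give each functional a ball of its own, and Theorem 4.1 fails.

**Proposition 6.2** *Suppose the unit ball of $X$ contains a $1/2$-separated set with the cardinality of $X^*$, as it does when $X=\ell_2(\mathbb R)$. Let $f\colon A\to\mathbb R$ be continuous. Then for all $g\in C(A)$ outside a σ-porous set, every tilt of $f+g$ has a dense set of local minimizers.*

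**Proof** We run the argument of [5] in many balls at once. Fix $n$ and a maximal $1/n$-separated set $D\subset A$. For each $z\in D$, choose open balls
$$B_{z,x^*}\subset A\cap\mathbb B_{1/(4n)}(z)\qquad(x^*\in X^*)$$
on which $f$ is bounded, with mutual distances bounded away from zero. The whole family is disjoint and locally finite.

Fix $m\in\mathbb N$, $g_0\in C(A)$ and $\theta>0$. In each $B=B_{z,x^*}$, choose a point at which $f+g_0-x^*$ is within $\theta$ of its infimum over $B$. Let $C\subset B$ be a closed ball of radius less than $1/m$ centred at that point. Take a continuous $b\colon A\to[0,1]$ equal to $1$ at all these centres and vanishing off the balls $C$. For every $g$ in (2.1), each minimizing sequence of $f+g-x^*$ on $B$ eventually lies in $C$.

Now let $m$ vary. Outside a σ-porous set, every such minimizing sequence is Cauchy and has its limit in $B$. So $f+g-x^*$ has a local minimizer in $B_{z,x^*}$ for all $z$ and $x^*$. Letting $n$ vary gives density. ■

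Thus every tilt of a generic function has local minimizers when the Hilbert dimension is finite or is the cardinality of the continuum, but not when it is countably infinite.

We have not determined whether the norm density in Corollary 4.2 persists when $X^*$ is nonseparable. Also, the perturbations (4.4) are not uniformly continuous, so our proof does not address the corresponding problem for bounded uniformly continuous functions.
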